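# Parity Is the Only Obstruction: Learning Deep Mixtures of Product Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternating mixtures and products along a tree gives a *deep mixture*, also called a latent tree model. Already at depth two, such a model can have exponentially many product components. Previous efficient algorithms allow only one hidden variable, allow only two states, or impose rank conditions.

We show that deep mixtures with $k$ states on any given tree of constant depth can be learned in time quasipolynomial in the dimension $n$, in $k$ and in $1/\epsilon$, with no assumptions on the parameters. The algorithm is agnostic. Given samples from an arbitrary distribution, it achieves at most twice the squared Hellinger error of the best model, plus $\epsilon$. The factor two is optimal for any learner using $2^{o(n)}$ samples.

For a tree of any depth, our running time is governed by a combinatorial parameter that also measures the size of a parity that can be planted in the tree. For $k=n$ and inverse polynomial accuracy, this determines the statistical query complexity of every tree up to a polynomial in the exponent. The main ingredient is a Linial–Mansour–Nisan theorem for the square root of a mixture of product distributions.

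## 1 Introduction

### 1.1 Background

Let $T$ be a rooted tree with $n\ge2$ leaves, and let $k\ge 2$. A *$k$-state model on $T$* is a distribution on $[k]^n$ generated in three steps.

1. The root receives a state in $[k]$ from an arbitrary distribution.
2. Every other node receives a state in $[k]$ by passing the state of its parent through a stochastic matrix. Each edge has its own arbitrary matrix and independent randomness.
3. The states of the leaves are revealed. All other states stay hidden.

Binary observations are a special case. We study density estimation in the framework of Kearns et al. [KMR+94]: the learner knows $T$ and $k$, receives independent samples, and must output a nearby distribution.

When $T$ is a star, the model is a mixture of $k$ product distributions. For binary observations, Feldman, O'Donnell and Servedio [FOS08] learned these in time $(n/\epsilon)^{O(k^3)}$. Chen and Moitra [CM19] lowered the exponent to $O(k^2)$, and obtained time $O_k(n^{O(\log k)}\mathrm{poly}(1/\epsilon))$ for mixtures of subcubes. Parameter recovery under separation assumptions is studied in [GJM+24].

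Deeper trees give hierarchical latent class models [Zha04], phylogenies, hidden Markov models, and the sum-product networks [PD11] whose products follow a common hierarchy. Depth adds a great deal of expressive power. A product of $n/2$ mixtures, each on two coordinates, is a model of depth two that can require $k^{n/2}$ product components. Even a quasipolynomial algorithm for ordinary mixtures would therefore be of no direct use.

The difficulty is computational, since polynomially many samples suffice (see [AA20]). Polynomial time algorithms, which also handle an unknown tree, exist for two states [CGG01] and for well-conditioned transition matrices [MR06, ACH+11]. Without such conditions, long paths can encode noisy parities [KMR+94, MR06]. This leaves a basic question.

**Question 1.** *On which trees can every model be learned? Is there any obstruction besides parity?*

### 1.2 Our Results and Techniques

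Define the *$d$-capacity* of a node by $\ell_d(v)=1$ if $v$ is a leaf, and otherwise by
$$\ell_d(v)=\max\Big\{\sum_{b\in A}\ell_d(b)\;:\;A\text{ is a set of at most $d$ children of }v\Big\}.$$
Write $\ell_d(T)$ for its value at the root. This is the largest number of leaves that can survive when each node keeps at most $d$ children. A tree of depth $\Delta$ has $\ell_d(T)\le d^\Delta$, however large its degrees are.

We measure closeness by the Bhattacharyya coefficient
$$\mathrm{BC}(P,Q)=\sum_x\sqrt{P(x)Q(x)}.$$
The squared Hellinger distance is $H^2=1-\mathrm{BC}$, and $H^2\le d_{TV}\le\sqrt2H$. Running times count arithmetic operations, comparisons and square roots on real numbers.

**Theorem 1.1.** *Let $\epsilon,\delta\in(0,1/2)$. There is a $d=O(\log^5(nk/\epsilon))$ and an algorithm that, given $T$, $k$ and samples from an arbitrary distribution $\mathcal D$ on $[k]^n$, runs in time $(nk/\epsilon\delta)^{O(\ell_d(T))}$ and with probability at least $1-\delta$ outputs a distribution $\hat{\mathcal D}$ satisfying*
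$$\mathrm{BC}(\mathcal D,\hat{\mathcal D})\ \ge\ \max_P\mathrm{BC}(\mathcal D,P)^2-\epsilon .$$
*The maximum is over all $k$-state models on $T$. In particular,*
$$H^2(\mathcal D,\hat{\mathcal D})\le2\min_PH^2(\mathcal D,P)+\epsilon .$$
*Within the same time bound one can sample from $\hat{\mathcal D}$ and compute any of its marginal or conditional probabilities.*

**Corollary 1.2.** *For every constant $\Delta$, all $k$-state models on a given tree of depth $\Delta$ can be learned to total variation distance $\epsilon$, with probability $9/10$, in time $\exp\big(O(\log^{5\Delta+1}(nk/\epsilon))\big)$.*

The algorithm does not estimate parameters, which are not identifiable. It builds a small linear space that nearly contains the square root of the density. Square roots behave perfectly under products, where they become tensor products. The obstacle is that they are nonlinear under mixing. Our main structural result removes it.

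**Lemma 1.3 (Informal).** *The square root of a mixture of product distributions $P_1,\dots,P_k$ is close to $\sum_a f_a\sqrt{P_a}$, where each $f_a$ has polylogarithmic degree. The degree does not depend on the alphabet sizes.*

Independence of the alphabet sizes lets us treat an entire subtree as one coordinate, and so apply the lemma at every level.

### 1.3 Applications

Theorem 1.1 tolerates corrupted distributions. If $\mathcal D$ is within total variation distance $\gamma$ of a model, then $\hat{\mathcal D}$ is within $2\sqrt\gamma+\sqrt{2\epsilon}$ of $\mathcal D$. This error does not grow with $n$, $k$ or the depth. For comparison, [DKK+16] gave polynomial time robust learners for one binary product distribution and for mixtures of two balanced ones.

Chen and Moitra applied their algorithm to stochastic decision trees under the uniform distribution, with an exponent that grows with the number of stochastic transitions on a path. We can allow any number of such transitions, together with an unknown and highly correlated input distribution.

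**Theorem 1.4.** *Let $x\in\{0,1\}^n$ be drawn from an unknown $k$-state model on a given tree of constant depth $\Delta$, and let it be labeled by a stochastic decision tree with $s$ leaves. With probability $9/10$, a classifier within $\epsilon$ of the Bayes optimal error can be found in time $\exp\big(O(\log^{5\Delta+1}(nks/\epsilon))\big)$.*

### 1.4 More Results

Capacity also gives a lower bound. A *statistical query* (SQ) of tolerance $\gamma$ returns the mean of a $[-1,1]$-valued function up to additive error $\gamma$. Our algorithm accesses $\mathcal D$ only through such queries, with $1/\gamma$ bounded by its running time.

**Theorem 1.5.** *Let $r=\lfloor\log_2k\rfloor$. Suppose an algorithm learns all $k$-state models on $T$ to total variation distance $1/5$, with probability $2/3$, using $q\ge1$ queries of tolerance $\gamma\le 1$. Then $q/\gamma^2=\Omega(2^{\ell_r(T)})$. Moreover, when $r^\Delta$ divides $n$, there is a tree of depth $\Delta$ for which $q/\gamma^2=\Omega\big((n/r^\Delta)^{r^\Delta}\big)$.*

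Thus the power of the logarithm in Corollary 1.2 must grow linearly with $\Delta$. We also show that the two capacities in Theorems 1.1 and 1.5 are polynomially related when $k=n$. This answers Question 1 for SQ algorithms, at the level of quasipolynomial time.

**Corollary 1.6.** *Let $k=n$, $\delta=1/10$ and $1/\mathrm{poly}(n)\le\epsilon\le1/5$, and put $p=\ell_{\lfloor\log_2n\rfloor}(T)$. Models on $T$ can be learned to total variation distance $\epsilon$ in time $n^{O(p^6)}$, and every SQ learner has $q/\gamma^2=\Omega(2^p)$. Hence a family of trees admits quasipolynomial SQ learning if and only if $p\le\mathrm{polylog}(n)$.*

Finally, the square in Theorem 1.1 cannot be avoided, even with unlimited computation.

**Proposition 1.7.** *Fix $k$ and $\alpha\in\{1/k,2/k,\dots,1\}$. For every learner using $2^{o(n)}$ samples there are a distribution $\mathcal D$ and a product distribution $P$ with $\mathrm{BC}(\mathcal D,P)^2=\alpha$ and $\mathbb E\,\mathrm{BC}(\mathcal D,\hat{\mathcal D})\le\alpha+o(1)$.*

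Our results have two limitations. The algorithm must be given $T$, and we do not know how to match its running time for an unknown tree. It is also improper: $\hat{\mathcal D}$ is a sum of squares and need not be a $k$-state model.

### 1.5 Organization

- Section 2 contains notation, two elementary lemmas and an overview of the proof.
- Section 3 proves the structural result on square roots.
- Section 4 gives the algorithm, proves Theorem 1.1 and discusses earlier techniques.
- Section 5 proves Theorem 1.5, Corollary 1.6 and Proposition 1.7.
- Appendix A proves Theorem 1.4.

## 2 Preliminaries

### 2.1 Notation and Definitions

A node with one child can be removed without changing the class of models or the capacities. We therefore assume that every internal node has at least two children. Then $T$ has fewer than $n$ internal nodes and fewer than $2n$ edges.

We view functions on a finite set as vectors with the standard inner product. Thus $\sqrt P$ is a unit vector and $\mathrm{BC}(P,Q)=\langle\sqrt P,\sqrt Q\rangle$. We use the same notation for nonnegative measures. By Cauchy–Schwarz, passing to marginals cannot decrease $\mathrm{BC}$. Also,
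$$\mathrm{BC}(P,Q+Q')\le\mathrm{BC}(P,Q)+\mathrm{BC}(P,Q').\tag{1}$$

For a node $v$, let $x_v$ be the values of the leaves below $v$, and let $\mathcal D_v$ be the law of $x_v$ under $\mathcal D$. Given a model $P$, let $P_{v,z}$ be the law of $x_v$ conditioned on $v$ having state $z$. We only consider states of positive probability.

If $v$ has children $1,\dots,m$, we call $x_1,\dots,x_m$ its *blocks*. The Markov property says that
$$P_{v,z}=P_z^1\otimes\cdots\otimes P_z^m,\qquad\text{where each }P_z^b\text{ is a mixture of the }P_{b,z'}.\tag{2}$$
We will use the standard converse: any joint law of the states that is proportional to a product of nonnegative node and edge factors defines a model on $T$.

On a finite product probability space, every function has an orthogonal Efron–Stein decomposition $F=\sum_AF_A$, where $F_A$ depends only on the coordinates in $A$ [O'D14, Chapter 8]. Put
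$$\mathbf W^{>d}[F]=\sum_{|A|>d}\mathbb E F_A^2 .$$
This is the squared $L_2$ distance from $F$ to the functions of *degree at most $d$*, meaning sums of functions of $d$ coordinates. We need one consequence of Håstad's switching lemma.

**Fact 2.1** ([Hås86, LMN93]; see [O'D14, Section 4.4]). *If $f:\{\pm1\}^m\to\{0,1\}$ is a CNF of width $w$ and $0<\zeta\le1/2$, then under the uniform distribution $\mathbf W^{>Cw\log(1/\zeta)}[f]\le\zeta^2$, where $C$ is an absolute constant.*

### 2.2 Low-Degree Spaces

A *center* is a tensor product $\chi=\chi_1\otimes\cdots\otimes\chi_m$ of unit vectors, one for each block. Let $\mathrm{Low}_d(\chi)$ be the span of all tensor products that agree with $\chi$ in all but at most $d$ factors.

If $P$ is a product distribution and $F$ has degree at most $d$, then $F\sqrt P\in\mathrm{Low}_d(\sqrt P)$. The next lemma shows that a very rough estimate of a center suffices to capture its low-degree space.

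**Lemma 2.2.** *Let $\chi,\phi$ be centers with $\sum_b\|\chi_b-\phi_b\|^2\le R$. If $g\in\mathrm{Low}_{d_0}(\phi)$ and $\|g\|\le1$, then*
$$\mathrm{dist}(g,\mathrm{Low}_d(\chi))^2\le e^{2R}\,3^{d_0}\,2^{-d}.$$

*Proof.* Let $E_b^\chi$ be the orthogonal projection onto $\chi_b^\perp$, and set
$$E_A^\chi=\bigotimes_{b\in A}E_b^\chi\otimes\bigotimes_{b\notin A}(I-E_b^\chi).$$
These projections are mutually orthogonal and sum to the identity. The ranges of those with $|A|\le d$ span $\mathrm{Low}_d(\chi)$. Define $E^\phi_A$ in the same way.

Put $a_b=\|\chi_b-\phi_b\|$. The operator norm of $E_b^\chi-E_b^\phi$ is the sine of the angle between the two vectors, which is at most $a_b$. Hence $E_b^\chi\preceq2E_b^\phi+2a_b^2I$, and so
$$I+E_b^\chi\preceq(1+2a_b^2)(I+2E_b^\phi).$$
Tensor products preserve the order on positive semidefinite matrices. Therefore
$$\sum_A2^{|A|}E_A^\chi\ \preceq\ e^{2R}\sum_A3^{|A|}E_A^\phi .$$
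Evaluate both quadratic forms at $g$. The left side is at least $2^d\,\mathrm{dist}(g,\mathrm{Low}_d(\chi))^2$, and the right side is at most $e^{2R}3^{d_0}$. ∎

### 2.3 Visible Models

The best model may have states that leave no trace in $\mathcal D$. Call $P$ *$\tau$-visible* if $\mathrm{BC}(\mathcal D_v,P_{v,z})\ge\tau$ for every internal node $v$ and each of its states $z$.

**Lemma 2.3.** *If $P$ is a $k$-state model with $\mathrm{BC}(\mathcal D,P)>nk\tau$, then some $\tau$-visible $k$-state model $P'$ satisfies $\mathrm{BC}(\mathcal D,P')\ge\mathrm{BC}(\mathcal D,P)-nk\tau$.*

*Proof.* Maintain a set of forbidden pairs $(v,z)$, initially empty. Let $\mu(x)$ be the probability under $P$ that the output is $x$ and no forbidden pair occurs. Conditioning on the absence of forbidden pairs multiplies the joint law by node factors. It therefore gives a model $P'$, whose output law is the normalization of $\mu$.

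If $\mathrm{BC}(\mathcal D_v,P'_{v,z})<\tau$ for some internal $v$ and state $z$, forbid $(v,z)$. This subtracts from $\mu$ a measure $\nu$ whose marginal on $x_v$ is at most $P'_{v,z}$. Hence $\mathrm{BC}(\mathcal D,\nu)<\tau$, and by (1) the value $\mathrm{BC}(\mathcal D,\mu)$ falls by less than $\tau$.

There are at most $nk$ steps, so $\mu$ never vanishes. The final $P'$ is visible and satisfies $P'\ge\mu$. ∎

### 2.4 Technical Overview

Working up from the leaves, we build a space $V_v$ for each node. The invariant is that $V_v$ nearly contains $\sqrt Q$ for *every mixture* $Q$ of the distributions $P_{v,z}$. We need all mixtures because, by (2), they are the factors seen by the parent of $v$.

The tensor product of the children's spaces satisfies the invariant, but its dimension is exponential in the number of children. We therefore add one child at a time and compress after each addition. Compression has three steps.

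1. Fit a distribution to the data using the current space. This is a convex problem, and its solution has nontrivial overlap with every visible component.
2. Sample from the fitted distribution and record the conditional law of each block given the earlier ones. With noticeable probability, these laws form a rough center for any given component.
3. Discard the current space and replace it by the low-degree spaces around the sampled centers.

The quality of the centers depends only on a crude overlap bound, so their errors do not compound from one step to the next. Lemma 2.2 then recovers each component to high accuracy. Lemma 1.3 extends this from the components to all their mixtures, which restores the invariant.

## 3 Square Roots of Mixtures

### 3.1 Posteriors Have Low Degree

The function $F$ below is the square root of the posterior probability of one component, viewed under that component. It can behave like a smooth function of many weak signals, like a DNF, or like both at once. We use a random restriction to separate these two behaviors.

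**Lemma 3.1.** *Let $0<\eta<1/2$, and let $x_1,\dots,x_m$ be independent with finite ranges. For $e\in[k]$, let $X_e=\prod_bX_{eb}(x_b)$, where $X_{eb}\ge0$ and $\mathbb EX_{eb}\le1$, and let $0\le\gamma_e\le\eta^{-2}$. Then*
$$F=\Big(1+\sum_e\gamma_eX_e\Big)^{-1/2}$$
*satisfies $\mathbf W^{>d_0}[F]\le\eta^2$ for some $d_0=O(\log^5(km/\eta))$.*

*Proof.* Set $L=\lceil4\ln(10km/\eta)\rceil$, $\theta=1/(40L)$ and $p=\theta^2/4$.

**Step 1: Remove distant components.** Delete each $e$ with $\mathbb E\sqrt{X_e}<e^{-L}$, and call the resulting function $F'$. Summing over the deleted indices,
$$|F-F'|^2\le\min\Big(1,\sum_e\gamma_eX_e\Big)\le\sum_e\sqrt{\gamma_eX_e}.$$
Hence $\mathbb E|F-F'|^2\le k\eta^{-1}e^{-L}\le\eta^2/4$. It remains to show that $\mathbf W^{>d_0}[F']\le\eta^2/4$.

Every remaining $e$ satisfies
$$\sum_b\mathbb E\big(1-\sqrt{X_{eb}}\big)^2\le2\sum_b\big(1-\mathbb E\sqrt{X_{eb}}\big)\le-2\ln\mathbb E\sqrt{X_e}\le2L.\tag{3}$$

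**Step 2: Restrict to a random cube.** Independently for each $b$, draw $x_b^+$ from the law of $x_b$ and declare $b$ *live* with probability $p$. If $b$ is live, let $x_b^-$ be a second independent draw. Otherwise let $x_b^-=x_b^+$. For $\sigma\in\{\pm1\}^m$, put $x^\sigma=(x_b^{\sigma_b})_b$ and $f(\sigma)=F'(x^\sigma)$.

Let $\sigma,\sigma'$ be uniform, with correlation $\mu$ in each coordinate. Then $x^{\sigma'}$ is obtained from $x^\sigma$ by resampling each block with probability $p(1-\mu)/2$. Computing $\mathbb E[f(\sigma)f(\sigma')]$ in two ways gives
$$\mathbb E\sum_S\hat f(S)^2\mu^{|S|}=\sum_A\mathbb E(F'_A)^2\,\Big(1-\frac p2+\frac{p\mu}2\Big)^{|A|}.$$
Comparing coefficients of $\mu$, for every integer $d_1\ge1$ we get
$$\mathbb E\,\mathbf W^{>d_1}[f]=\sum_A\mathbb E(F'_A)^2\,\Pr[\mathrm{Bin}(|A|,p/2)>d_1].$$
By Chebyshev's inequality the probability is at least $1/2$ when $|A|\ge8d_1/p$. Therefore
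$$\mathbf W^{>8d_1/p}[F']\le2\,\mathbb E\,\mathbf W^{>d_1}[f].\tag{4}$$

**Step 3: Split each component.** Let $u_{eb}=0$ if $b$ is not live, and otherwise let
$$u_{eb}=\min\Big\{1,\ \theta^{-2}\sum_\pm\Big(1-\sqrt{X_{eb}(x_b^\pm)}\Big)^2\Big\}.$$
For fixed $e$ these variables are independent and lie in $[0,1]$. By (3), their means sum to at most $4Lp/\theta^2=L$. A Chernoff bound gives $\Pr[\sum_bu_{eb}>3L]\le e^{-L}$. Thus, except with probability $ke^{-L}$, we have $\sum_bu_{eb}\le3L$ for all $e$. Fix such a restriction for Steps 4 and 5.

For each $e$, at most $3L$ blocks have $u_{eb}=1$. On any other live block, both values of $\sqrt{X_{eb}}$ are within $\theta$ of $1$, so $|\ln X_{eb}|\le4|1-\sqrt{X_{eb}}|$. On that block $X_{eb}(x_b^{\sigma_b})$ is a constant times $\exp(\beta_{eb}\sigma_b)$, where
$$\beta_{eb}=\frac12\ln\frac{X_{eb}(x_b^+)}{X_{eb}(x_b^-)},\qquad\beta_{eb}^2\le8\theta^2u_{eb}.$$
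Set $\beta_{eb}=0$ on all remaining blocks. Then
$$\gamma_eX_e(x^\sigma)=J_e(\sigma)\exp(Y_e(\sigma)),\qquad Y_e=\sum_b\beta_{eb}\sigma_b,\qquad\sum_b\beta_{eb}^2\le24L\theta^2\le\frac1{32L},\tag{5}$$
where $J_e\ge0$ depends on at most $3L$ bits.

**Step 4: Expand in the weak signals.** For a nonnegative vector $J$, define
$$h_J(y)=\Big(1+\sum_eJ_e\exp(y_e)\Big)^{-1/2},$$
so that $f(\sigma)=h_{J(\sigma)}(Y(\sigma))$. On the complex polydisc $\|y\|_\infty\le1$, each $\exp(y_e)$ has positive real part. Hence $h_J$ is holomorphic there and $|h_J|\le1$, whatever the size of $J$. By Cauchy's estimate along complex lines, the homogeneous part of degree $j$ in its Taylor series is at most $\|y\|_\infty^j$ in absolute value.

Let $h_J^{<L}$ be the sum of the parts of degree less than $L$. For every real $y$, writing $t=\|y\|_\infty$,
$$|h_J(y)-h_J^{<L}(y)|\le3(2t)^L.$$
Indeed, the error is at most $2t^L$ when $t\le1/2$, and at most $1+\sum_{j<L}t^j\le3(2t)^L$ otherwise.

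Khintchine's inequality and (5) give $\mathbb E_\sigma Y_e^{2L}\le(2L\sum_b\beta_{eb}^2)^L\le16^{-L}$. Consequently
$$\mathbb E_\sigma\big|f(\sigma)-h^{<L}_{J(\sigma)}(Y(\sigma))\big|^2\le9k\,4^{-L}.\tag{6}$$

**Step 5: Approximate the Taylor coefficients.** Let $\omega$ have the Gamma distribution with shape $1/2$ and scale $1$. On the polydisc,
$$h_J(y)=\mathbb E_\omega\prod_e\exp\big(-\omega J_e\exp(y_e)\big).$$
For $t\ge0$, let $\kappa_j(t)$ be the coefficient of $y^j$ in $\exp(-t\exp(y))$. Cauchy's estimate gives $|\kappa_j(t)|\le1$, and $\kappa_0(t)\in[0,1]$. By Cauchy's formula and Fubini's theorem,
$$h^{<L}_J(Y)=\sum_{|\alpha|<L}\mathbb E_\omega\Big[\prod_{e:\alpha_e>0}Y_e^{\alpha_e}\kappa_{\alpha_e}(\omega J_e)\cdot\prod_{e:\alpha_e=0}\kappa_0(\omega J_e)\Big].\tag{7}$$
There are at most $(k+1)^L$ multi-indices $\alpha$.

Fix $\alpha$ and $\omega$. As a function of $\sigma$, the first product in (7) has degree at most $L+3L^2$. Its absolute value is at most $m^L$, since $|Y_e|\le\sqrt m$.

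The second product equals $\mathbb E_U\prod_{e:\alpha_e=0}\mathbf 1[U_e\le\kappa_0(\omega J_e)]$, with independent uniform $U_e\in[0,1]$. For fixed $U$, this is a conjunction of functions of $3L$ bits, and hence a CNF of width $3L$. Apply Fact 2.1 with $\zeta=e^{-L}((k+1)m)^{-L}$, for which $\log(1/\zeta)=O(L^2)$. It shows that the second product is within $L_2$ distance $\zeta$ of its truncation at degree $O(L^3)$.

Substituting these truncations into (7) changes it by at most $e^{-L}$ in $L_2$, and leaves a polynomial of degree $d_1=O(L^3)$. Together with (6), this gives
$$\mathbf W^{>d_1}[f]\le\big(3\sqrt k\,2^{-L}+e^{-L}\big)^2\le16ke^{-L}.$$

For the restrictions excluded in Step 3 we use $\mathbf W^{>d_1}[f]\le1$. Now take $d_0=8d_1/p=O(L^5)$. By (4), $\mathbf W^{>d_0}[F']\le34ke^{-L}\le\eta^2/4$. ∎

### 3.2 From Posteriors to Square Roots

The following is the precise form of Lemma 1.3.

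**Lemma 3.2.** *Let $Q=\sum_ac_aP_a$ be a mixture of at most $k$ product distributions over $m$ blocks, and let $\eta$ and $d_0$ be as in Lemma 3.1. There are vectors $g_a\in\mathrm{Low}_{d_0}(\sqrt{P_a})$ with $\|g_a\|\le1$ and*
$$\Big\|\sqrt Q-\sum_ag_a\Big\|\le k\eta .$$

*Proof.* We may assume that all $c_a>0$. Write
$$\sqrt Q=\sum_aF_a\sqrt{c_aP_a},\qquad F_a=\sqrt{c_aP_a/Q}\ \text{ on the support of }P_a .$$
If $c_a<\eta^2$, the $a$-th term has norm at most $\eta$, and we take $g_a=0$.

Otherwise apply Lemma 3.1 under $P_a$. For $e\ne a$, take $\gamma_e=c_e/c_a$ and let $X_{eb}$ be the likelihood ratio of $P_e$ to $P_a$ on block $b$. Take $\gamma_a=0$. The function in that lemma is then $F_a$. Let $g_a$ be $\sqrt{c_aP_a}$ times the Efron–Stein truncation of $F_a$ at degree $d_0$. It is within $\eta$ of the $a$-th term. Truncation does not increase the $L_2(P_a)$ norm, so $\|g_a\|\le1$. ∎

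## 4 Learning Deep Mixtures

### 4.1 Fitting a Distribution in a Subspace

Let $W$ be a space of functions with orthonormal basis $e_1,\dots,e_N$, and put $\Phi(x)=(e_1(x),\dots,e_N(x))$. Every positive semidefinite matrix $\rho$ of trace one defines a distribution $\Phi(x)^\top\rho\,\Phi(x)$. These distributions form a convex set that contains the square of every unit vector of $W$.

**Lemma 4.1.** *Let $0<\xi\le1$. There is a procedure $\mathrm{Fit}(W)$ that, given samples from any distribution $\mathcal D$ and the ability to evaluate $\Phi$, runs in time $\mathrm{poly}(N,1/\xi,\log(1/\delta'))$ and outputs a distribution $\hat{\mathcal D}=\Phi^\top\rho\,\Phi$. With probability $1-\delta'$, every distribution $P$ with $\mathrm{dist}(\sqrt P,W)\le\xi$ satisfies*
$$\min\big\{\mathrm{BC}(\hat{\mathcal D},\mathcal D),\ \mathrm{BC}(\hat{\mathcal D},P)\big\}\ \ge\ \mathrm{BC}(\mathcal D,P)^2-4\xi .$$

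*Proof.* Let $u=\Phi(x)/\|\Phi(x)\|$ for $x\sim\mathcal D$. Points with $\Phi(x)=0$ contribute zero to all expectations below. For positive definite $\rho$, set
$$G(\rho)=\mathbb E\,\frac{uu^\top}{u^\top\rho u}.$$
We first find a $\rho$ of trace one with $G(\rho)\preceq(1+\xi)I$.

Let $\lambda=\xi/(8N)$ and $s=\xi\lambda^2/8$. Start from $\rho=I/N$. We maintain $\rho\succeq\lambda I$, so the entries averaged in $G(\rho)$ are bounded by $1/\lambda$. In each round, use fresh samples to get a symmetric estimate $\tilde G$ within $\xi/4$ of $G(\rho)$ in operator norm.

If $\tilde G\preceq(1+3\xi/4)I$, stop. Otherwise, symmetric Gaussian elimination finds a unit vector $w$ violating this inequality, so that $w^\top G(\rho)w\ge1+\xi/2$. Put $\rho^*=(1-\xi/8)ww^\top+\lambda I$ and replace $\rho$ by $(1-s)\rho+s\rho^*$.

To bound the number of rounds, consider the potential $\mathbb E\ln(u^\top\rho u)\in[\ln\lambda,0]$. The variable $X=u^\top\rho^*u/u^\top\rho u-1$ satisfies
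$$|X|\le1/\lambda,\qquad\mathbb EX\ge(1-\xi/8)(1+\xi/2)-1\ge\xi/4 .$$
An update therefore raises the potential by
$$\mathbb E\ln(1+sX)\ge s\xi/4-s^2/\lambda^2=\xi^2\lambda^2/64 .$$
So the procedure stops after polynomially many rounds.

At that point $\hat{\mathcal D}$ is positive wherever $\Phi\neq0$, and every $g\in W$ with $\|g\|\le1$ satisfies
$$\sum_{x:\Phi(x)\ne0}\frac{\mathcal D(x)g(x)^2}{\hat{\mathcal D}(x)}\le1+\xi.\tag{8}$$
Write $\psi=\sqrt{\mathcal D}$ and $\hat\psi=\sqrt{\hat{\mathcal D}}$. Where $\Phi\ne0$,
$$\psi|g|=\big(\psi|g|/\hat\psi\big)^{1/2}\,\big(\hat\psi|g|\big)^{1/2}\,\psi^{1/2}.$$
Hölder's inequality with exponents $4,2,4$, together with (8), gives
$$\langle\psi,|g|\rangle^2\le\sqrt{1+\xi}\,\langle\hat\psi,|g|\rangle .$$
Exchanging the roles of $\psi$ and $|g|$ gives $\langle\psi,|g|\rangle^2\le\sqrt{1+\xi}\,\langle\hat\psi,\psi\rangle$.

Finally, let $g$ be the projection of $\sqrt P$ onto $W$. Then $|g|$ is within $\xi$ of $\sqrt P$, so $\langle\psi,|g|\rangle^2\ge\mathrm{BC}(\mathcal D,P)^2-2\xi$. Hence both $\langle\hat\psi,\psi\rangle$ and $\langle\hat\psi,|g|\rangle$ are at least $\mathrm{BC}(\mathcal D,P)^2-3\xi$. Replacing $|g|$ by $\sqrt P$ in the latter costs at most $\xi$. ∎

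### 4.2 Finding Centers

Next we extract a center from a distribution that merely overlaps with a product distribution.

**Lemma 4.2.** *Let $P=P^1\otimes\cdots\otimes P^t$, and let $\hat{\mathcal D}$ satisfy $\mathrm{BC}(\hat{\mathcal D},P)\ge\beta>0$. Draw $x\sim\hat{\mathcal D}$, and let $q_b$ be the conditional law of block $b$ under $\hat{\mathcal D}$ given $x_1,\dots,x_{b-1}$. With probability at least $\beta^2/4$,*
$$\sum_b\big\|\sqrt{q_b}-\sqrt{P^b}\big\|^2\le2\ln(2/\beta).$$

*Proof.* Let
$$Z=\sqrt{P(x)/\hat{\mathcal D}(x)}=\prod_b\sqrt{P^b(x_b)/q_b(x_b)},\qquad\Gamma=\prod_b\mathrm{BC}(q_b,P^b).$$
Given the earlier blocks, the $b$-th factor of $Z$ has mean $\mathrm{BC}(q_b,P^b)$. Hence $\mathbb E[Z/\Gamma]\le1$, where $0/0=0$. It follows that $\mathbb E[Z\,\mathbf 1_{\Gamma<\beta/2}]\le\beta/2$.

Since $\mathbb EZ\ge\beta$, we get $\mathbb E[Z\,\mathbf 1_{\Gamma\ge\beta/2}]\ge\beta/2$. Since $\mathbb EZ^2\le1$, Cauchy–Schwarz gives $\Pr[\Gamma\ge\beta/2]\ge\beta^2/4$. On this event,
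$$\sum_b\big\|\sqrt{q_b}-\sqrt{P^b}\big\|^2=2\sum_b\big(1-\mathrm{BC}(q_b,P^b)\big)\le-2\ln\Gamma\le2\ln(2/\beta).\qquad∎$$

### 4.3 The Algorithm

Set
$$\tau=\frac\epsilon{4nk},\qquad\xi=\frac{\tau^2}8,\qquad\eta=\frac\xi{4nk},\qquad R=16\ln\frac4{\tau^2}+1,\qquad M=\Big\lceil\frac{16}{\tau^4}\ln\frac{4nk}\delta\Big\rceil .$$
Let $d_0$ be the degree from Lemma 3.1 for $m=n$. Let $d$ be the least integer with $e^{2R}3^{d_0}2^{-d}\le\eta^2$. Then $d=O(\log^5(nk/\epsilon))$.

> **Algorithm 1.**
>
> 1. For each leaf $v$, let $V_v=\mathbb R^k$.
> 2. Process the internal nodes from the bottom up. At a node $v$ with children $1,\dots,m$, let $W_0=\mathbb R$. For $t=1,\dots,m$:
>    - (a) Run $\mathrm{Fit}(W_{t-1}\otimes V_t)$ on the marginal of $\mathcal D$ on blocks $1,\dots,t$. Call the result $\hat{\mathcal D}_t$.
>    - (b) Repeat $M$ times. Draw $x\sim\hat{\mathcal D}_t$ and form $q_1,\dots,q_t$ as in Lemma 4.2. For each $b\le t$, compute $y_b\in V_b$ within $\xi$ of the projection of $\sqrt{q_b}$ onto $V_b$. Record the center with factors $\chi_b=y_b/\|y_b\|$. If $y_b=0$, use any unit vector of $V_b$.
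>    - (c) Let $W_t$ be the span of all $w_1\otimes\cdots\otimes w_t$, with $w_b\in V_b$, that agree with one of these $M$ centers in all but at most $d$ factors.
>
>    Then set $V_v=W_m$.
> 3. Output the result of $\mathrm{Fit}(V_{\mathrm{root}})$ on $\mathcal D$.

### 4.4 Correctness

We run the calls to Fit and the estimates in Step 2(b) with total failure probability $\delta/2$, and assume below that they succeed. Let $s_v$ be the number of internal nodes in the subtree rooted at $v$. Note that $2k\eta s_v\le\xi/2$.

**Lemma 4.3.** *Fix a $\tau$-visible model $P$. Except with further probability $\delta/2$, for every node $v$ and every mixture $Q$ of the distributions $P_{v,z}$,*
$$\mathrm{dist}(\sqrt Q,V_v)\le2k\eta\,s_v .$$

*Proof.* We induct up the tree. The claim is trivial at a leaf. Let $v$ have children $1,\dots,m$, and write $P_z^{\le t}=P_z^1\otimes\cdots\otimes P_z^t$ in the notation of (2). We prove by a second induction, on $t$, that every mixture $Q$ of the $P_z^{\le t}$ satisfies
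$$\mathrm{dist}(\sqrt Q,W_t)\le2k\eta\Big(1+\sum_{b\le t}s_b\Big).\tag{9}$$
The case $t=0$ is trivial, and the case $t=m$ is the claim for $v$.

*Every state gets a center.* Fix a state $z$ of $v$, and put $\phi_b=\sqrt{P_z^b}$. By (2) and the outer induction, each $\phi_b$ is within $\xi/2$ of $V_b$. By the inner induction, $\phi_1\otimes\cdots\otimes\phi_{t-1}$ is within $\xi/2$ of $W_{t-1}$. Hence $\sqrt{P_z^{\le t}}$ is within $\xi$ of $W_{t-1}\otimes V_t$.

By visibility, the coefficient between $P_z^{\le t}$ and the marginal of $\mathcal D$ on blocks $1,\dots,t$ is at least $\tau$. Lemma 4.1 therefore gives
$$\mathrm{BC}(\hat{\mathcal D}_t,P_z^{\le t})\ge\tau^2-4\xi=\tau^2/2 .$$
By Lemma 4.2, each repetition of Step 2(b) has probability at least $\tau^4/16$ of satisfying $\sum_b\|\sqrt{q_b}-\phi_b\|^2\le2\ln(4/\tau^2)$. Some repetition does so except with probability $\delta/(4nk)$. There are fewer than $2nk$ triples $(v,t,z)$, so these failures total at most $\delta/2$.

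For that repetition, $\|y_b-\phi_b\|\le\|\sqrt{q_b}-\phi_b\|+2\xi$. Normalizing a vector at most doubles its distance to a unit vector. The recorded center, which we call $\chi^z$, therefore satisfies
$$\sum_b\|\chi^z_b-\phi_b\|^2\le16\ln(4/\tau^2)+32n\xi^2\le R.\tag{10}$$

*Every mixture is captured.* Let $Q$ be a mixture of the $P_z^{\le t}$. Apply Lemma 3.2, and then apply Lemma 2.2 to each summand using (10). This gives
$$g\in\sum_z\mathrm{Low}_d(\chi^z)\qquad\text{with}\qquad\|\sqrt Q-g\|\le2k\eta .$$
Let $\Pi_b$ be the projection onto $V_b$ acting on the $b$-th factor, and let $\Pi=\Pi_1\cdots\Pi_t$. Since $\Pi_b$ fixes $\chi_b^z$, we have $\Pi g\in W_t$.

Now fix the values $x_{-b}$ of all blocks other than $b$. By (2), the function $Q(\cdot,x_{-b})$ equals the marginal probability $Q(x_{-b})$ times a mixture of the $P_{b,z'}$. By the outer induction, its square root is within $2k\eta s_b\sqrt{Q(x_{-b})}$ of $V_b$. Squaring and summing over $x_{-b}$ gives $\|\sqrt Q-\Pi_b\sqrt Q\|\le2k\eta s_b$. Therefore
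$$\|\sqrt Q-\Pi g\|\le\sum_{b\le t}\|\sqrt Q-\Pi_b\sqrt Q\|+\|\sqrt Q-g\|\le2k\eta\Big(\sum_{b\le t}s_b+1\Big),$$
which proves (9). ∎

### 4.5 Running Time

**Dimensions.** Let $\Lambda=\max(M,n+1,k)$. We claim that $V_v$, and each $W_t$ built at $v$, has an explicit spanning set of size at most $\Lambda^{4\ell_d(v)-3}$. This holds at a leaf.

At an internal node, put $j=\min(d,m)\ge2$. A spanning vector is specified by a center, a set of at most $j$ children, and a basis vector of $V_b$ for each chosen child. By induction, the number of choices is at most
$$\Lambda\cdot\Lambda^j\cdot\Lambda^{4\ell_d(v)-3j}\le\Lambda^{4\ell_d(v)-3}.$$
So every space in the algorithm, including $W_{t-1}\otimes V_t$, has a spanning set of size at most $N=\Lambda^{8\ell_d(T)}$.

**Representation.** We store each spanning vector as a list of factors, each written in an orthonormal basis of the corresponding child's space. Point evaluations can then be computed from the bottom up.

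For a partial assignment $\alpha$ to the leaves, let $\langle f,g\rangle_\alpha$ be the sum of $f(x)g(x)$ over all $x$ consistent with $\alpha$. This form is multiplicative on tensor products. Its Gram matrices at all nodes can therefore be computed from the bottom up in time $\mathrm{poly}(N)$.

The empty assignment gives the ordinary inner product, so we can orthonormalize. In general, the probability of $\alpha$ under $\Phi^\top\rho\,\Phi$ is $\sum_{i,j}\rho_{ij}\langle e_i,e_j\rangle_\alpha$. We can thus compute all marginal and conditional probabilities, and sample one leaf at a time. In particular, we can evaluate and sample from each $q_b$.

**Projections.** Let $\Phi_b$ list an orthonormal basis of $V_b$. The projection of $\sqrt{q_b}$ onto $V_b$ has coordinate vector
$$\mathbb E_{x_b\sim q_b}\big[\Phi_b(x_b)/\sqrt{q_b(x_b)}\big].$$
The random vector here has expected squared norm at most $\sum_{x_b}\|\Phi_b(x_b)\|^2\le N$. By Chebyshev's inequality, an average of $\lceil N/(\xi^2\delta')\rceil$ draws is within $\xi$ of its mean with probability $1-\delta'$. This implements Step 2(b) without further access to $\mathcal D$.

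*Proof of Theorem 1.1.* The running time is $\mathrm{poly}(N,1/\xi,1/\delta)=(nk/\epsilon\delta)^{O(\ell_d(T))}$. Let $P$ maximize $\mathrm{BC}(\mathcal D,P)$ over the compact set of models. If this value is at most $nk\tau$, the guarantee is trivial.

Otherwise take $P'$ from Lemma 2.3. It is a mixture of the $P'_{\mathrm{root},z}$, so Lemma 4.3 puts $\sqrt{P'}$ within $\xi$ of $V_{\mathrm{root}}$. By Lemma 4.1,
$$\mathrm{BC}(\mathcal D,\hat{\mathcal D})\ge\mathrm{BC}(\mathcal D,P)^2-2nk\tau-4\xi\ge\mathrm{BC}(\mathcal D,P)^2-\epsilon .$$
The Hellinger bound follows from $1-a^2\le2(1-a)$. ∎

Corollary 1.2 follows by running the algorithm with accuracy $\epsilon^2/2$ and using $\ell_d(T)\le d^\Delta$.

### 4.6 Comparison to Earlier Techniques

The algorithms of [FOS08] and [CM19] search for parameters that match low-order moments. Those of [MR06] and [ACH+11] invert matrices of joint probabilities, which is why they need rank conditions. Our approach is closer to several other lines of work.

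The closest is the agnostic tomography algorithm of Bakshi et al. [BBK+25]. It sweeps through the qubits of a quantum state, maintains a cover of the product states with high fidelity, and truncates to low weight around a nearby product state. Our sweep and Lemma 2.2 follow that idea. For Gaussian mixtures, low-degree approximation around rough centers appears in [GKL24] and [CKS24].

Positive semidefinite density models appear in [RC21] and have recently been applied to Gaussian mixtures [PSD26]. Inequality (8) is the classical optimality condition for maximum likelihood over a convex set [Lin83, Li99], and our iteration is the Frank–Wolfe method. Lemma 4.2 uses the standard Hellinger martingale. In Lemma 3.1, the passage from restrictions to Fourier tails is from [LMN93], and the reduction to two-point spaces is in the spirit of [BOW10].

What allows us to go beyond one layer of hidden variables is Lemma 3.2, together with the invariant of Lemma 4.3 that it makes possible.

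## 5 Lower Bounds

### 5.1 Planting a Parity

The construction adapts the parity embeddings of [KMR+94, MR06] to a general tree. The counting argument is that of [BFJ+94].

*Proof of Theorem 1.5.* Let $\mathcal S$ be the family of nonempty sets $S$ of leaves such that, in the union of the paths from the root to $S$, every node has at most $r$ children. This family is closed under taking nonempty subsets, so $|\mathcal S|\ge2^{\ell_r(T)}-1$.

For $S\in\mathcal S$, let $\mathcal D_S$ be uniform on the $x\in\{0,1\}^n$ with even parity on $S$. This is a $k$-state model, as follows. In the union of paths, an internal node with $j\le r$ children holds a string of $j$ bits, one for each child. The root's string is uniform with even parity. Each other internal node draws a uniform string whose parity is the bit assigned by its parent. A leaf in $S$ outputs its assigned bit, and all other leaves output independent uniform bits.

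Choose $S$ uniformly from $\mathcal S$, and consider the run in which every query $h$ is answered by its mean under the uniform distribution on $\{0,1\}^n$. This answer is valid for $\mathcal D_S$ unless $|\hat h(S)|>\gamma$. By Parseval's identity, each query excludes at most $1/\gamma^2$ sets.

Distinct distributions $\mathcal D_S$ are at total variation distance $1/2$, so the output of this run is within $1/5$ of at most one of them. The success probability is therefore at most $(q/\gamma^2+1)/|\mathcal S|$, which gives $q/\gamma^2=\Omega(|\mathcal S|)$.

For the last statement, take the complete $r$-ary tree of depth $\Delta-1$ and attach $m=n/r^{\Delta-1}$ leaves to each bottom node. Then
$$|\mathcal S|\ge\binom mr^{r^{\Delta-1}}\ge(n/r^\Delta)^{r^\Delta}.\qquad∎$$

### 5.2 Comparing Capacities

**Lemma 5.1.** *If $c\ge1$ and $d\le r^c$, then $\ell_d(T)\le\ell_r(T)^c$.*

*Proof.* We induct up the tree, the case of a leaf being trivial. At a node $v$, let $a_1\ge\cdots\ge a_d$ be the $d$ largest values of $\ell_r$ among its children, padded with zeros, and set $a_{d+1}=0$. By induction, $\ell_d(v)\le\|a\|_c^c$.

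Write $a=\sum_{j\le d}(a_j-a_{j+1})\mathbf 1_{[j]}$. For $j\le d$ we have $j^{1/c}\le\min(j,r)$. The triangle inequality gives
$$\|a\|_c\le\sum_{j\le d}(a_j-a_{j+1})\min(j,r)=\sum_{j\le\min(d,r)}a_j\le\ell_r(v).\qquad∎$$

*Proof of Corollary 1.6.* Run Theorem 1.1 with accuracy $\epsilon^2/2$. For large $n$ we have $d=O(\log^5n)\le\lfloor\log_2n\rfloor^6$, so $\ell_d(T)\le p^6$ by Lemma 5.1. The algorithm uses $\mathcal D$ only to estimate the bounded entries of $G(\rho)$ in Lemma 4.1, so it is an SQ algorithm. The lower bound is Theorem 1.5. ∎

### 5.3 The Square Is Necessary

We hide part of the distribution on a random sparse support, a device also used for total variation lower bounds in [BKM19].

*Proof of Proposition 1.7.* Let $C_i=\{x:x_1=i\}$, and choose a uniformly random $J\subseteq[k]$ of size $\alpha k$. Let $\mathcal D$ give mass $1/k$ to each $C_i$. For $i\in J$, spread this mass uniformly over $C_i$. For $i\notin J$, spread it uniformly over a list of $K=\lceil k^{(n-1)/2}\rceil$ independent uniform points of $C_i$.

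The uniform distribution $P$ on $\bigcup_{i\in J}C_i$ is a product distribution, and $\mathrm{BC}(\mathcal D,P)=\sqrt\alpha$.

Generate each of the $s=2^{o(n)}$ samples by choosing a cell and a position in $[K]$, ignoring the position when the cell is in $J$. With probability $1-o(1)$ all positions are distinct. Condition on this event. The samples are then independent uniform points of $[k]^n$, independent of $J$. Given the samples and $J$, the unused list entries are still uniform in their cells.

Using (1), we bound $\mathbb E\,\mathrm{BC}(\mathcal D,\hat{\mathcal D})$ in three parts.

- The cells in $J$ contribute at most $\alpha\,\mathbb E\sum_i\sqrt{\hat{\mathcal D}(C_i)/k}\le\alpha$.
- The used list entries carry $\mathcal D$-mass at most $s/K$, so they contribute at most $\sqrt{s/K}=o(1)$.
- The unused entries have expected $\hat{\mathcal D}$-mass at most $K/k^{n-1}$, so they contribute $o(1)$.

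Averaging over $J$ and the lists yields the required $\mathcal D$. ∎

As $\alpha\to1$, the ratio $(1-\alpha)/(1-\sqrt\alpha)$ tends to $2$. So the factor two in the Hellinger form of Theorem 1.1 is optimal as well.

## Appendix A. Application: Learning Stochastic Decision Trees

In a stochastic decision tree, each internal node either reads a coordinate of $x$ or picks a child at random with fixed probabilities. Each leaf carries a label in $\{0,1\}$. We extend the reduction of [CM19] from uniform inputs to deep mixtures.

*Proof of Theorem 1.4.* Let $P$ be the input model on $T$. Leaf $j$ of the decision tree determines a subcube $C_j$, a label $y_j$, and the product $p_j$ of the transition probabilities on its path. A labeled example has law
$$\mathcal D(x,y)=\sum_{j\le s}p_j\,P(x)\,\mathbf 1[x\in C_j]\,\mathbf 1[y=y_j].$$

Form $T'$ by attaching one more leaf, for $y$, to the root of $T$. Each indicator above is a product of leaf factors. So each nonzero summand, once normalized, is a $k$-state model on $T'$. A mixture of $s$ such models is a $ks$-state model on $T'$, because the index $j$ can be copied into the state of every internal node.

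Since $T'$ has depth $\Delta$, Corollary 1.2 gives $\hat{\mathcal D}$ with $d_{TV}(\mathcal D,\hat{\mathcal D})\le\epsilon/2$ in the stated time. Predict the label $y\in\{0,1\}$ that maximizes $\hat{\mathcal D}(x,y)$. On each $x$, the excess error is at most $\sum_y|\mathcal D(x,y)-\hat{\mathcal D}(x,y)|$. The total excess error is therefore at most $\epsilon$. ∎
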